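# Polyhedral Approximation of Surfaces of Bounded Total Absolute Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dudley's theorem approximates a convex surface of diameter $D$ in $\mathbb R^3$ within distance $\epsilon$ using $O(D/\epsilon)$ triangles. Here convexity is removed, at the cost of a subpolynomial factor. A closed connected smooth surface immersed in $\mathbb R^3$, with total absolute Gaussian curvature $\mu$ and geodesic diameter $D$, is within $\epsilon$ of an inscribed, possibly self-intersecting, mesh of the same topological type with at most $\mu\,(D/\epsilon)^{1+o(1)}$ triangles. The $o(1)$ term does not depend on the surface, and the exponent is optimal. For hypersurfaces of dimension three or more, the corresponding extension of Dudley's theorem is false.

## 1 Introduction

How hard a manifold is to approximate should depend on its average properties, and not on its single worst point. Clarkson [Cla08] pursued this idea for random projections, partly replacing the maximum curvature by integral quantities such as the total absolute curvature. His concluding remarks ask for an extension to polyhedral manifolds. He notes that total absolute curvature makes sense without smoothness, while the "root curvature" that governs approximation by flat pieces apparently does not, and he suggests generalizing Dudley's construction for convex bodies.

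This paper takes up the question behind that suggestion: does total absolute curvature bound the number of flat pieces needed to approximate a manifold, as it does for convex bodies? For surfaces in $\mathbb R^3$ the answer is yes, up to a subpolynomial factor. For hypersurfaces of higher dimension it is no.

The convex case is the following.

**Theorem 1.1.** (convex bodies, [Dud74]) *A convex body of diameter $D$ in $\mathbb R^{d+1}$ is within Hausdorff distance $\epsilon\le D$ of a polytope with $O_d((D/\epsilon)^{d/2})$ facets.*

This bound needs no smoothness, and holds for every $\epsilon$. Its many refinements, such as [AFM23], keep the hypothesis of convexity.

For a fixed smooth surface with Gaussian curvature $\kappa$, the number of triangles needed as $\epsilon\to0$ is governed by $\epsilon^{-1}\int\sqrt{|\kappa|}$; see [Gru93] for convex surfaces and [Cla06] for general ones. Such estimates apply only below a threshold that depends on the surface. In the parallel theory for functions, Mirebeau [Mir10] points out that a bound valid for all mesh sizes is missing. Fu and Scott [FS13] construct piecewise linear approximations with controlled curvature integrals, which is a different matter from controlling their size.

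To state the new bound, let $M$ be a closed connected surface and $F:M\to\mathbb R^3$ a smooth immersion. Give $M$ the induced metric, and for $X\subset M$ put
$$\mu(X):=\int_X|\kappa|\,dA .$$
Thus $\mu(M)\ge4\pi$ is the total absolute curvature, called $\mu_{\rm III}$ in [Cla08]. An *$\epsilon$-mesh* is a triangulation of $M$ such that the map $G$ that equals $F$ at the vertices, and is affine on each triangle, satisfies $\|F-G\|\le\epsilon$ everywhere. This is stronger than Hausdorff approximation. The map $G$ need not be one-to-one.

**Theorem 1.2.** *There is an absolute constant $C$ with the following property. If a closed connected surface $M$, smoothly immersed in $\mathbb R^3$, has geodesic diameter at most $D$, then for every $0<\epsilon\le D/10$ it has an $\epsilon$-mesh with at most*
$$\mu(M)\,\frac D\epsilon\,\exp\!\big(C\sqrt{\Lambda\log\Lambda}\big)$$
*triangles, where $\Lambda:=\log(D/\epsilon)$.*

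Nothing is assumed about the reach, the mean curvature, the sign of $\kappa$, or the scale at which the surface is a graph. The bound therefore passes to uniform limits of smooth immersions with $\mu(M)$ and $D$ bounded. These include all convex surfaces. They also include embedded polyhedral surfaces, with curvature measured after rounding off edges and corners, and the number of faces does not enter.

The exponent is optimal, since a triangle within $\epsilon$ of the unit sphere has diameter $O(\sqrt\epsilon)$. So is the linear dependence on $\mu(M)$: take concentric spheres with radii in $[1/2,1]$, at least $10\epsilon$ apart, and join them by short necks near one radius.

The restriction to surfaces is necessary.

**Theorem 1.3.** *For $d\ge3$ and small $\epsilon>0$ there is a closed connected smooth hypersurface in $\mathbb R^{d+1}$, with geodesic diameter and total absolute curvature $O_d(1)$, such that any union of convex sets within Hausdorff distance $\epsilon$ of it has $\Omega_d(\epsilon^{-d/2-3/4})$ members.*

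The difficulty in Theorem 1.2 is that a surface can be heavily wrinkled at almost no cost in Gaussian curvature. For a fixed bump function $\chi$, the graph of $\epsilon\chi(x,y)\sin(x/\epsilon)$ has $\mu=O(1)$, but total absolute mean curvature of order $1/\epsilon$. Dudley's construction takes a $\sqrt\epsilon$-net in position and normal together, as in the hybrid metric proposed in [Cla08]. On this graph such a net has order $\epsilon^{-2}$ points. A small mesh must instead follow the wrinkles with long thin triangles, so we must show that the wrinkles are straight.

When $\kappa=0$, this is the classical theorem that flat surfaces are ruled [HN59, Pog73]. Burago [Bur71] proved a quantitative relative: a simply connected surface with small $\mu$ has Euclidean diameter at least a constant times its intrinsic radius. The main tool here, Lemma 3.3, is a ruling theorem whose error remains small even for very thin triangles. Section 2 prepares for it, and Section 3 proves it. Section 4 shows that only a few of the rulings need be kept, and proves Theorem 1.2 by induction on scales. Theorem 1.3 is proved in Section 5.

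### 1.1 Conventions

Outside Section 5, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute. A sufficiently small absolute constant $c_0>0$ is fixed throughout.

## 2 Geodesic Triangles

### 2.1 Polygons and Defects

A *polygon* is a closed disk with piecewise geodesic boundary and positive angles, mapped to $M$ by a local isometry that is one-to-one on its interior. All our polygons have $\mu\le c_0$. Paths and distances are taken inside the polygon. A *crosscut* is a simple geodesic arc that meets the boundary exactly at its two ends.

Suppose all angles are less than $\pi$. Then a shortest path between boundary points that are not on a common side is a crosscut, and it splits the polygon into two polygons with all angles less than $\pi$. Any noncrossing pattern of such diagonals can therefore be drawn, one crosscut at a time. A *triangle* is a three-sided polygon with all angles less than $\pi$.

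The *defect* of a geodesic arc $\sigma$ of length $\ell$ from $x$ to $y$ is
$$W(\sigma):=\big(\ell^2-\|F(x)-F(y)\|^2\big)^{1/2}.$$
Parameterize $\sigma$ by $[0,1]$ at constant speed, and write
$$F(\sigma(s))=F(x)+sf+g(s),\qquad f:=F(y)-F(x).$$
Since $\|f+g'\|=\ell$ and $\int g'=0$,
$$\int_0^1\|g'\|^2=W(\sigma)^2,\qquad 2\langle f,g'\rangle=W(\sigma)^2-\|g'\|^2. \tag{1}$$
For $I=[s,s']$ we have
$$W(\sigma|_I)^2+\|g(s')-g(s)\|^2=|I|\int_I\|g'\|^2. \tag{2}$$
In particular $\|g\|\le W(\sigma)$ and $|\langle f,g\rangle|\le W(\sigma)^2$, and passing to a subarc does not increase the defect.

### 2.2 Development

The *development* of a piecewise smooth arc is the plane curve with the same speed, geodesic curvature and corner angles. Call the distance between the ends of the development the *span* of the arc.

**Lemma 2.1.** *Let two arcs with common ends bound a disk $\Omega$ with $\mu(\Omega)\le\mu\le c_0$. Suppose each development has diameter at most $R$, and convex hull of area at most $S$. Then the squared spans differ by $O(\mu S+\mu^2R^2)$.*

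*Proof.* By rounding corners, we may assume that $\partial\Omega$ is smooth. Solve $\Delta u=\kappa$ with $u=0$ on $\partial\Omega$. The maximum principle, applied to the positive and negative parts of $\kappa$, gives $\int_{\partial\Omega}|\partial_nu|\le\mu$, where $\partial_n$ is the outward derivative.

Multiplying the metric by $e^{2u}$ makes it flat, preserves boundary lengths, and adds $\partial_nu$ to the geodesic curvature. A flat disk maps to the plane by a local isometry, so in the new metric the two spans are equal.

It remains to bound the change in each span. Let $c:[0,1]\to\mathbb C$ be an original development, and $z:=c(1)-c(0)$. The new development has derivative $e^{i\theta}c'$, where $\theta(0)=0$ and $\theta$ has total variation at most $\mu$. Integrating by parts,
$$\int e^{i\theta}dc=z+i\int(c(1)-c)e^{i\theta}d\theta=z+i\int(c(1)-c)\,d\theta+O(\mu^2R).$$
Since $|\langle z,i(c(1)-c(s))\rangle|\le2S$, the squared norm of this vector is $|z|^2+O(\mu S+\mu^2R^2)$. $\square$

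### 2.3 Flatness of Triangles

For a three-sided polygon $T$, let $L$ be its longest side length, $W$ the largest defect of a side, and $\mu:=\mu(T)$. Let $a$ be the area of the *inscribed triangle*, the Euclidean triangle spanned by the images of the corners. Define
$$w:=a/L+W+\mu L,\qquad E:=\mu Lw=\mu\,(a+LW+\mu L^2).$$
Note that $\mu L\le\sqrt E\le w\lesssim L$. A triangle is *$H$-flat* if $W\le H$ and $E\le H^2$.

Choose a corner, and let $\sigma_1,\sigma_2$ be the sides leaving it, with $f_i,g_i$ as in §2.1. The *model* at that corner is the plane triangle spanned by vectors $e_1,e_2$ having the lengths of these sides and the same angle between them. Let $S$ be its area, and put $\Gamma_{ij}:=\langle e_i,e_j\rangle-\langle f_i,f_j\rangle$.

**Lemma 2.2.** *For a three-sided polygon:*

1. *A crosscut from $\sigma_1(s)$ to $\sigma_2(t)$, with $s,t>0$, has squared length $\|se_1-te_2\|^2+O(\mu S+\mu^2L^2)$. So does the third side, with $s=t=1$.*
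2. *Up to a constant factor, $S+\mu L^2$ is the same at all three corners.*
3. *$S+LW+\mu L^2\asymp Lw$. The error in part 1 is thus $O(E)$, and $\Gamma_{ij}=O(W^2+E)$.*
4. *If the polygon is a triangle, its diameter is $O(L)$.*

*Proof.* Apply Lemma 2.1 to the arc, of length $b$, and the boundary path through the corner. The error is $O(\mu S+\mu^2(L+b)^2)$. This gives $b\lesssim L$, and then part 1.

By Heron's formula, squared area is a quadratic form in the squared side lengths. If $S'$ is the area of the model at another corner, part 1 therefore gives
$$|S^2-S'^2|\lesssim L^2(\mu S+\mu S'+\mu^2L^2),\qquad |S^2-a^2|\lesssim L^2(W^2+\mu S+\mu^2L^2).$$
These imply the comparisons in parts 2 and 3. Each $\Gamma_{ij}$ is a fixed linear combination of the differences between the squared sides of the model and of the inscribed triangle, which gives its bound.

For part 4, join an interior point to the corners by shortest paths. Two of them, of lengths $u,v$, enclose an angle of at least $2\pi/3$, and by Gauss–Bonnet at most $\pi+\mu$. By part 1, $u^2+v^2\le L^2+O(\mu(u+v+L)^2)$, so $u\lesssim L$. $\square$

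For a triangle, put
$$Q(s,t):=\|se_1-te_2\|^2-\|F(\sigma_1(s))-F(\sigma_2(t))\|^2 .$$
Every crosscut between these two points has squared defect $Q(s,t)+O(E)$. In particular $Q\ge-O(E)$. Expanding the squares gives
$$Q(s,t)=2s\langle f_1,g_2(t)\rangle+2t\langle f_2,g_1(s)\rangle+Z(s,t), \tag{3}$$
where
$$Z:=s^2\Gamma_{11}-2st\Gamma_{12}+t^2\Gamma_{22}-2s\langle f_1,g_1(s)\rangle-2t\langle f_2,g_2(t)\rangle-\|g_1(s)-g_2(t)\|^2 .$$
Each term of $Z$ is $O(W^2+E)$.

The next lemma uses the variance identity familiar from Kirszbraun's theorem [Kir34].

**Lemma 2.3.** *Let $T$ be a triangle with corners $V_0,V_1,V_2$, whose sides have defects $W_{ij}$.*

1. *Draw a crosscut from $V_0$ to the point at fraction $s$ along $V_1V_2$. Let $x$ be at fraction $t$ along this crosscut, and join $x$ to $V_1$ and $V_2$ by crosscuts of the two halves. Let $W_i$ be the defect of $xV_i$, and $\lambda:=(1-t,\,t(1-s),\,ts)$. Then*
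$$\Big\|F(x)-\sum_i\lambda_iF(V_i)\Big\|^2+\sum_i\lambda_iW_i^2=\sum_{i<j}\lambda_i\lambda_jW_{ij}^2+O(E).$$
2. *If $T$ is $H$-flat, with $H>0$, there is a homeomorphism $\Psi$ from a plane triangle onto $T$, of constant speed on each side, such that $F\circ\Psi$ is within $O(H)$ of its affine interpolant.*

*Proof.* By Lemma 2.2(1), Stewart's formula for the squared length of a cevian holds in $T$ and in both halves. The error is $O(E)$ in each case, by parts 2 and 3 of that lemma, since the models of the halves at $V_1$ and $V_2$ lie inside those of $T$. Combining the three formulas gives, for geodesic lengths,
$$\sum_i\lambda_i|xV_i|^2=\sum_{i<j}\lambda_i\lambda_j|V_iV_j|^2+O(E).$$
Part 1 follows on subtracting the Euclidean identity
$$\sum_i\lambda_i\|F(x)-F(V_i)\|^2=\Big\|F(x)-\sum_i\lambda_iF(V_i)\Big\|^2+\sum_{i<j}\lambda_i\lambda_j\|F(V_i)-F(V_j)\|^2 .$$

For part 2, divide $V_1V_2$ into $N$ equal parts and draw a fan of crosscuts from $V_0$. Divide each ray of the fan into $N$ equal parts, join corresponding points of neighboring rays, and split each quadrilateral by a diagonal.

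Each sector of the fan has a side of length at most $L/N$, so its models have area $O(L^2/N+\mu L^2)$. By Lemma 2.2(1,4), all the small triangles have diameter $O(\mu L)+o(1)$ as $N\to\infty$, which is $O(H)$. Subdivide the plane triangle in the same pattern, and let $\Psi$ match the two subdivisions, at constant speed on edges. The estimate holds at interior vertices by part 1 and at boundary vertices by (2). Hence it holds everywhere. $\square$

Every triangle is $w$-flat, and $w>0$ by Lemma 2.2(3). The inscribed triangle is within $O(a/L+W)$ of its longest side. Therefore
$$F(T)\text{ lies within }O(w)\text{ of a segment of length at most }L. \tag{4}$$

## 3 Approximate Rulings

The plan is to find arcs along which the tangent plane hardly moves. Such an arc may be very crooked. However, rolling a plane along it shows that its ends are almost as far apart in space as on the surface, so the geodesic between them is almost straight.

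Let $\nu$ be a unit normal field on a triangle. Let $\mathcal B$ be a centered ellipsoid with semiaxes $R,\rho,\rho$, where $R\ge\rho$, and put $\|v\|_{\mathcal B}:=\max_{b\in\mathcal B}\langle b,v\rangle$.

**Lemma 3.1.** *Let $\gamma$ be an arc from $x$ to $y$ with $F(\gamma)-F(\gamma)\subset\frac12\mathcal B$ and $\ell:=\int_\gamma\|d\nu\|_{\mathcal B}<\rho/2$. Then its development is congruent to a subset of $\mathcal B$, and its squared span is $\|F(x)-F(y)\|^2+O(\ell^2)$.*

*Proof.* Let $c:[0,1]\to\mathbb R^2$ be the development. Let $\Phi_s$ be the affine isometry from $\mathbb R^2$ onto the tangent plane at $F(\gamma(s))$ that takes $c(s)$ to $F(\gamma(s))$ and $c'(s)$ to $(F\circ\gamma)'(s)$, and whose linear part is parallel along $\gamma$. Parallel fields have derivatives normal to the surface, so
$$\partial_s\Phi_s(z)=-\big\langle\Phi_s(z)-F(\gamma(s)),\,\nu'(s)\big\rangle\,\nu(s).$$
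Take $z=c(t)$, so that $\Phi_t(z)=F(\gamma(t))$. As long as $\Phi_s(z)$ stays within $\rho/2$ of this point, we have $\Phi_s(z)-F(\gamma(s))\in\mathcal B$, and its speed is at most $\|\nu'\|_{\mathcal B}$. By continuity it travels a total distance of at most $\ell$. Hence $\Phi_0(c(t))\in F(x)+\mathcal B$, which is the first claim.

The vector $v_s:=\Phi_s(c(1))-\Phi_s(c(0))$ has length equal to the span and is orthogonal to $\nu(s)$. Also $\|v_s-v_0\|\le2\ell$, so $|\langle v_0,\nu(s)\rangle|\le2\ell$. Now
$$F(y)-F(x)=v_0+\xi,\qquad \xi:=\int_0^1\partial_s\Phi_s(c(1))\,ds .$$
Here $\|\xi\|\le\ell$, and $|\langle v_0,\xi\rangle|\le2\ell^2$ because the integrand is parallel to $\nu(s)$. The second claim follows. $\square$

The arcs come from the fact that a disk of small area is close to a tree. The level-set argument for this is standard; compare [Gro83].

**Lemma 3.2.** *Let a Riemannian disk have area less than $r^2$, and let points $z_1,\dots,z_N$ cut its boundary into arcs of length at most $r$. Then the abstract $N$-gon $z_1\dots z_N$ has a triangulation by diagonals in which the ends of every edge are at distance at most $5r$.*

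*Proof.* Let $\phi$ be the distance from a fixed point. Repeatedly cut off the remaining vertex with the largest value of $\phi$, by joining its two neighbors. By induction, every edge $xy$ corresponds to a boundary arc on which $\phi\ge m-r$, where $m:=\max\{\phi(x),\phi(y)\}$.

If $m\le2r$, the distance from $x$ to $y$ is at most $4r$. Otherwise the coarea formula gives $t\in(m-2r,m-r)$ such that $\{\phi=t\}$ has length less than $r$. The points $x,y$ lie in one component $U$ of $\{\phi>t\}$.

The complement of $U$ is connected, because $\{\phi\le t\}$ is. Since a disk is unicoherent, the frontier of $U$ is connected, and so has diameter less than $r$. Both $x$ and $y$ are within $2r$ of that frontier. $\square$

**Lemma 3.3.** (rulings) *Let $T$ be a triangle with $E\le p^2$, where $p>0$. Then crosscuts of $T$ divide it into finitely many triangles, with all corners on $\partial T$, whose sides all have defect $O(p)$.*

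*Proof.* Take $\rho:=C_1w$ and $R:=4L+\rho$, with $C_1$ a large constant, and align $\mathcal B$ with the segment in (4). Then $F(T)-F(T)\subset\frac12\mathcal B$. Since $\mu L\le w$, we can also ensure that $\mu R\le10^{-3}\rho$.

Give $T$ the Riemannian metric $\|d\nu(v)\|_{\mathcal B}^2+\eta\|v\|^2$. The Jacobian of $\nu$ is $|\kappa|$, and $\|\cdot\|_{\mathcal B}$ enlarges areas by a factor of at most $R\rho$. So the area of $T$ in this metric is at most $R\rho\mu+o(1)$ as $\eta\to0$. We have $R\rho\mu\lesssim E$ and $R\rho\mu\le10^{-3}\rho^2$. For small $\eta$, the area is thus less than $r^2$ for some $r\lesssim p$ with $6r<\rho/2$.

Apply Lemma 3.2, including the corners of $T$ among the $z_i$. The ends $x,y$ of any edge are joined by a simple arc $\gamma$ through the interior of $T$ with $\int_\gamma\|d\nu\|_{\mathcal B}\le6r$. They are also joined by a boundary path $\alpha$ that turns at no more than one corner.

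The developments of $\gamma$ and $\alpha$ have diameter $O(L)$ and convex hulls of area $O(Lw)$, by Lemmas 3.1 and 2.2(3). Lemmas 2.1 and 3.1 now give
$$\operatorname{span}(\alpha)^2=\|F(x)-F(y)\|^2+O(p^2).$$
If $x,y$ are on a common side, take $\alpha$ along that side, and it has defect $O(p)$. Otherwise every crosscut from $x$ to $y$ has defect $O(p)$, by Lemma 2.2(1).

Whenever an edge has both ends on one side of $T$, discard the part of the triangulation between the edge and that side. Draw the remaining diagonals as crosscuts. $\square$

## 4 Refinement

Lemma 3.3 does not bound the number of triangles. We next thin out its crosscuts when $E$ is small. The triangles for which $E$ is not small will be few, and can be treated wastefully.

### 4.1 Light Triangles

**Lemma 4.1.** *Let $T$ be a triangle with $W\le H$ and $E\le p^2$, where $0<p\le H$. Then $T$ can be cut into $O\big((H/p)\log(2+L/p)\big)$ triangles that are $O(p)$-flat.*

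*Proof.* Assume $L>2p$, since otherwise $T$ itself will do. Put $k:=\lceil H/p\rceil$ and $\zeta:=p^2/L^2$. Mark the following points on each side:

- its ends;
- points dividing $\int\|g'\|^2$ into $k$ equal parts;
- the points at parameters $\zeta(1+1/k)^j<1$, for $j\ge0$, measured from either end.

There are $O(k\log(L/p))$ marks. Measured from either end, an interval $I=[s,s']$ containing no mark satisfies either $s'\le\zeta$ or
$$|I|\le s/k,\qquad \int_I\|g'\|^2\le H^2/k. \tag{5}$$
In both cases its defect is at most $p$: in the first because its length is at most $\zeta L$, and in the second by (2).

Take the subdivision of Lemma 3.3. A triangle with two sides on $\partial T$ contains a corner of $T$. So the dual tree has at most three leaves, and at most one node of degree three. Keep the triangle at that node, and every triangle having a side on $\partial T$ that contains a mark.

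The other triangles form $O(k\log(L/p))$ paths in the dual tree. Merge each path into one strip. A strip is bounded by two crosscuts of defect $O(p)$ and two boundary intervals $I,J$. If one interval is a point, the other contains no mark, and the strip is a triangle with all defects $O(p)$.

Otherwise $I=[s,s']$ and $J=[t,t']$ contain no marks and lie on two different sides, which we parameterize from their common corner. We know that $Q(s,t)$ and $Q(s',t')$ are $O(p^2)$. We claim that $Q(s,t')=O(p^2)$ as well, so that a diagonal of defect $O(p)$ splits the strip into two triangles.

The function $Q$ is $O(L^2)$-Lipschitz, so the claim is immediate if $s'\le\zeta$ or $t'\le\zeta$. Suppose then that both intervals satisfy (5). Write $\Delta_I,\Delta_J$ for differences across them. By (1) and (2),
$$\|\Delta_Ig_1\|\le H/k,\qquad|\langle f_1,\Delta_Ig_1\rangle|\le H^2/k,$$
and likewise for $J$. From the definition of $Z$,
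$$|Z|\lesssim H^2,\qquad|\Delta_IZ|+|\Delta_JZ|\lesssim H^2/k,\qquad|\Delta_I\Delta_JZ|\lesssim H^2/k^2 .$$

Divide (3) by $st$. Its first two terms become functions of one variable each, so their mixed differences vanish. By (5), $1/s$ and $1/t$ change by relative amounts of at most $1/k$. Therefore
$$\Delta_I\Delta_J\frac Q{st}=\Delta_I\Delta_J\frac Z{st}=O\Big(\frac{p^2}{st}\Big),$$
and hence
$$\frac{Q(s,t')}{st'}+\frac{Q(s',t)}{s't}=O\Big(\frac{p^2}{st}\Big).$$
Both numerators on the left are at least $-O(p^2)$, and $t'\le2t$. The claim follows.

Finally, every resulting triangle has sides of length $O(L)$, defects $O(p)$, and, by (4), inscribed area $O(Lw)$. Its value of $E$ is thus $O(\mu Lw+\mu Lp)=O(p^2)$. $\square$

### 4.2 Heavy Triangles

Scale so that $D=1$. Assume that $\epsilon$ is below a small absolute constant, and put $\Lambda:=\log(1/\epsilon)$. Let $K$ satisfy $\Lambda\le K\le1/\epsilon$. An $H$-flat triangle with $H=O(1)$ has $L\le1+H=O(1)$.

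**Lemma 4.2.** *Let $\epsilon\le H=O(1)$ and $p:=H/K$. Every $H$-flat triangle can be cut into $K^{O(1)}$ triangles that are $O(p)$-flat.*

*Proof.* Put $H':=\Lambda^2H$. We may assume $\mu>0$, since otherwise Lemma 4.1 applies.

*Step 1: splitting at centroids.* Whenever a current triangle has both $E>p^2$ and $a>LH'$, take the point $x$ of Lemma 2.3(1) with $\lambda=(\frac13,\frac13,\frac13)$, and split along the three arcs $xV_i$. We claim that at depth $j\le4\Lambda$ the pieces are triangles whose parameters satisfy
$$L_j\le L,\qquad a_j\le2^{-j}a,\qquad W_j\le(1+C_2j)H,$$
where $L,a,\mu$ refer to the original triangle and $C_2$ is a constant.

Suppose this holds for a piece of curvature $\mu_j$. Since $\mu L\le H$,
$$E_j\le(\mu_j/\mu)(H^2+HW_j). \tag{6}$$
If the piece is split, Lemma 2.3(1) bounds the squared defects of the new sides by $W_j^2+O(E_j)\le(W_j+C_2H)^2$. Stewart's formula bounds their squared lengths by $(\frac49+O(c_0))L_j^2$.

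The same lemma puts $F(x)$ within $O(\Lambda H)$ of the centroid of the inscribed triangle. Each child therefore has inscribed area $a_j/3+O(L_j\Lambda H)$. This lies between $a_j/4$ and $a_j/2$, because $a_j>L_j\Lambda^2H$.

If a child had an angle of at least $\pi$ at $x$, that angle would be at most $\pi+\mu_j$ by Gauss–Bonnet. Its model at $x$ would have area $O(\mu_jL_j^2)$, and Lemma 2.2(3) would bound its inscribed area by $O(L_j\Lambda H)$, a contradiction. This proves the claim.

A piece that is split has $L_j^2\ge a_j>L_jH'$, so $a_j>\epsilon^2$. Splitting thus stops before depth $4\Lambda$. By (6), such a piece also has $\mu_j/\mu\gtrsim1/(\Lambda K^2)$, so $O(\Lambda K^2)$ pieces are split at each depth.

We are left with $K^{O(1)}$ triangles, each satisfying $W\le H'$ and $\mu L\le H$. Lemma 4.1 handles those with $E\le p^2$. The others have $a\le LH'$, and so $w\lesssim H'$ and $E\lesssim HH'$.

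*Step 2: thin triangles.* Consider one of these others, and put $N:=\lceil(H'/p)^2\rceil=K^{O(1)}$.

Suppose $L\le NH'$. Repeatedly split into four by joining the midpoints of the sides. By Lemma 2.2(1), each round multiplies the longest side by at most $2/3$. We obtain $K^{O(1)}$ triangles with sides at most $p$, and these are $O(p)$-flat.

Suppose instead that $L>NH'$. Label the corners so that $|V_0V_1|\ge|V_0V_2|\ge|V_1V_2|$. By Lemma 2.2, $|V_0V_2|\ge L/3$, and the angle at $V_0$ has sine $O(H'/L)$. This angle is not near $\pi$, as it faces the shortest side, so it is $O(H'/L)$.

Join $V_2$ to the point of $V_0V_1$ at distance $|V_0V_2|$ from $V_0$, unless that point is $V_1$. This leaves one or two triangles, each with a side of length $O(H')$, with defects $O(H')$, and hence with $E\lesssim HH'$.

In either triangle, use the model at the corner opposite the short side. Both $\|e_1-e_2\|$ and $\|f_1-f_2\|$ are $O(H')$. Thus
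$$\langle f_1,g_2\rangle=\langle f_2,g_2\rangle+O(H'^2)=O(H'^2),$$
and similarly for $\langle f_2,g_1\rangle$. By (3), every crosscut from $\sigma_1$ to $\sigma_2$ has defect $O(H')$.

For $0<i<N$, join $\sigma_1(i/N)$ to $\sigma_2(i/N)$ and to $\sigma_2((i+1)/N)$. Each resulting triangle has sides of length $O(L/N)$, one side of length $O(H')$, and defects $O(H')$. Its value of $E$ is therefore
$$O(\mu LH'/N)=O(HH'/N)=O(p^2).$$
Lemma 4.1 cuts it into $K^{O(1)}$ triangles that are $O(p)$-flat. $\square$

### 4.3 The Main Result

The induction starts from the following decomposition.

**Lemma 4.3.** *A closed connected real-analytic surface of geodesic diameter at most $1$ can be cut into $O(1+\mu(M))$ triangles, each with $\mu\le c_0$ and sides of length $O(1)$.*

The proof is in Appendix A.

We also need the known inequality $\operatorname{area}(M)\le\mu(M)D^2$; see [BZ88] for bounds of this type. To check it, put the origin on $F(M)$ and let $u:=\|F\|^2/2$. Then $\det(\nabla^2u-\mathrm{Id})=\langle F,\nu\rangle^2\kappa$, and Bochner's formula gives $\int\det\nabla^2u=\frac12\int\kappa\|\nabla u\|^2$. Hence
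$$\operatorname{area}(M)=\int_M\kappa\Big(\langle F,\nu\rangle^2-\tfrac12\|\nabla u\|^2\Big)\le\mu(M)D^2 .$$

**Theorem 1.2, restated.** *A closed connected surface smoothly immersed in $\mathbb R^3$, of geodesic diameter at most $D$, has for every $0<\epsilon\le D/10$ an $\epsilon$-mesh with at most $\mu(M)(D/\epsilon)\exp(C\sqrt{\Lambda\log\Lambda})$ triangles.*

*Proof.* By a $C^2$-small perturbation we may assume that $F$ is real-analytic, and by scaling that $D=1$. It suffices to find an $O(\epsilon)$-mesh for small $\epsilon$. Put $K:=\exp\sqrt{\Lambda\log\Lambda}$.

Lemma 4.3 gives $n_0=O(\mu(M))$ triangles that are $H_0$-flat, for an absolute constant $H_0\ge1$. Suppose that $M$ has been cut into $n_j$ triangles that are $H_j$-flat, with $H_j>\epsilon$. Put $p:=H_j/K$, and call a triangle *heavy* if $E>p^2$.

To count the heavy triangles, project $F(T)$ onto the plane of its inscribed triangle. The boundary stays within $W$ of its affine interpolant. By degree, the projection covers every point of the inscribed triangle farther than $W$ from its sides. So $a\le\operatorname{area}(T)+O(LW)$, and
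$$E\lesssim\mu(T)\big(\operatorname{area}(T)+H_j+\mu(T)\big).$$
A heavy triangle therefore has $\operatorname{area}(T)>H_j$ or $\mu(T)\gtrsim H_j/K^2$. By the area bound, there are $O(K^2\mu(M)/H_j)$ of them.

Apply Lemma 4.2 to the heavy triangles and Lemma 4.1 to the rest. The new triangles are $H_{j+1}$-flat, where $H_{j+1}:=C_3H_j/K$ for an absolute constant $C_3\ge1$, and
$$n_{j+1}\le O(K\Lambda)\,n_j+K^{O(1)}\mu(M)/H_j .$$
Multiplying by $H_{j+1}$,
$$n_{j+1}H_{j+1}\le O(\Lambda)\,n_jH_j+K^{O(1)}\mu(M).$$
Stop at the first $J$ with $H_J\le\epsilon$. Then $J=O(\Lambda/\log K)$ and $H_J\ge\epsilon/K$, so
$$n_J\le\frac{\mu(M)}\epsilon\,K^{O(1)}\Lambda^{O(J)}=\frac{\mu(M)}\epsilon\exp\big(O(\sqrt{\Lambda\log\Lambda})\big).$$

It remains to make the pieces meet edge to edge. Give each final triangle the affine structure of its map $\Psi$ from Lemma 2.3(2). These structures agree along common arcs, since every $\Psi$ has constant speed on the sides.

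Subdivide each side at the corners that lie in its interior, and cone each triangle from an interior point. By summing angles, a corner lies in the interior of at most one side, so this makes at most $6n_J$ triangles. Two barycentric subdivisions give a simplicial triangulation. On each of its triangles $F$ is within $O(\epsilon)$ of an affine map, and therefore within $O(\epsilon)$ of its own interpolant. $\square$

## 5 Higher Dimensions

On a surface, long wrinkles in different directions must cross, and crossings cost curvature. In three dimensions they can pass one another. The proof below places wrinkles on three interlaced families of prisms, an arrangement like the one used by Paterson and Yao for lower bounds on space partitions [PY92]. Constants here may depend on $d$.

*Proof of Theorem 1.3.* Let $\psi$ be smooth and $2$-periodic, positive on $(0,1)$ and zero on $[1,2]$. Put
$$\varphi(x):=\psi(x_2)\psi(x_3-1)+\psi(x_3)\psi(x_1-1)+\psi(x_1)\psi(x_2-1).$$
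At any point at most one term is nonzero. Moreover, $\varphi$ is positive in every open lattice cube except those of parity $(0,0,0)$ and $(1,1,1)$.

Let $q:=(\frac12,\frac12,\frac14)$, so that $\varphi(q)=0$. A ray from $q$ that leaves its cube through a face or an edge enters a cube where $\varphi>0$. A ray that leaves through a corner is not parallel to a main diagonal, so it leaves the next cube through a face or an edge. By compactness there is $c_1>0$ such that $\varphi$ reaches $c_1$ on every segment of length $4$ starting at $q$.

Fix a smooth closed convex hypersurface in $\mathbb R^3\times[1,2]$ containing $[-2,2]^3\times\{2\}$. Let $\chi\ge0$ be smooth, supported in $(-2,2)^3$, and equal to $1$ on $[-1,1]^3$. Obtain $\Sigma$ by replacing the flat cube with the graph of $2+f$, where
$$f(x):=h\chi(x)\varphi(x/\delta),\qquad h:=4\epsilon/c_1,\qquad\delta:=h^{3/4}.$$

The slopes are $O(h^{1/4})$, so $\Sigma$ has bounded geodesic diameter. Where the first term of $\varphi$ is active,
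$$\partial_1^2f=O(h),\qquad\partial_1\partial_if=O(h/\delta),\qquad\partial_i\partial_jf=O(h/\delta^2)\qquad(i,j\ge2).$$
So $\det\nabla^2f=O(h^3/\delta^4)=O(1)$. The other terms are symmetric, and the Hessian vanishes where no term is active. Thus $\Sigma$ has bounded total absolute curvature.

For $d=3$ let $M:=\Sigma$. For $d>3$ let
$$M:=\{(x,y)\in\mathbb R^3\times\mathbb R^{d-2}:(x,\|y\|)\in\Sigma\}.$$
The added principal curvatures are at most $1$ in absolute value, so both bounds persist.

Consider the points $(\delta(q+2z),\,2\theta)$ of $M$. Here $z\in\mathbb Z^3$, the first component lies in $[-1,1]^3$, and $\theta$ ranges over a maximal $C_4\sqrt\epsilon$-separated subset of $\mathbb S^{d-3}$, with $C_4$ large. (For $d=3$ take $\theta=1$.) Their number is
$$\Omega\big(\delta^{-3}\epsilon^{-(d-3)/2}\big)=\Omega\big(\epsilon^{-d/2-3/4}\big).$$

Suppose a convex set lies within $\epsilon$ of $M$ and comes within $\epsilon$ of two of these points. The segment between the two points lies within $2\epsilon$ of $M$. By continuity and the slope bound, the vertical distance $f(x)+(2-\|y\|)$ is at most $3\epsilon$ all along it.

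Both summands are nonnegative. The bound on the second forces the two points to have the same $\theta$. The bound on the first forces them to be within $4\delta$ of each other, since $c_1h>3\epsilon$. Each convex set therefore serves only $O(1)$ of the points. $\square$

## 6 Concluding Remarks

The subpolynomial factor in Theorem 1.2 comes from a logarithmic loss at each scale of the induction. It is natural to expect the bound $O(\mu(M)D/\epsilon)$, but this is not proved here. Nor is it shown that $D$ can be replaced by the Euclidean diameter, or that an embedded surface has an embedded mesh of this size.

Codimension one is used in an essential way in the area estimate of Lemma 3.3. For surfaces in $\mathbb R^m$, which is the setting of random projections, the curvature of the normal bundle enters that estimate, and a new argument is needed. For $d\ge3$, we do not know whether the exponent of Theorem 1.3 is the true one.

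## A The Initial Decomposition

**Lemma 4.3, restated.** *A closed connected real-analytic surface of geodesic diameter at most $1$ can be cut into $O(1+\mu(M))$ triangles, each with $\mu\le c_0$ and sides of length $O(1)$.*

*Proof.* Put $m:=1+\mu(M)$ and fix $o\in M$. By Myers' theorem [Mye36], the cut locus of $o$ is a single point or a finite graph. In the second case, a point of degree $j$ in that graph is joined to $o$ by exactly $j$ shortest geodesics.

Subdivide the cut locus finely, and draw all shortest geodesics from $o$ to its vertices. These geodesics divide $M$ into four-sided disks, one for each edge of the subdivided cut locus, each with $\mu\le c_0$. If the cut locus is a point, use closely spaced geodesics to it, which give two-sided disks. Sides are counted along the boundary walk. Every edge has exactly one end at $o$, so the number of sides is even.

Apply the following operations as long as possible.

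- Delete a vertex of degree one, other than $o$, together with its edge.
- Delete an edge between two distinct faces, provided the merged face has at most six sides and $\mu\le c_0$.

The faces remain disks. Let $f_i$ count the final faces with $i$ sides. Every vertex other than $o$ has degree at least two, so Euler's formula gives $f_6\le f_2+2-2\chi(M)$. By Gauss–Bonnet, $|\chi(M)|=O(m)$.

Call a face *full* if it has $\mu>c_0/2$. There are $O(m)$ full faces. We may assume there is more than one face, so that each face has a neighbor other than itself. A two-sided face is full or adjacent to a full face, since otherwise it could be merged. Hence $f_2=O(m)$, and then $f_6=O(m)$. A four-sided face is full, or is adjacent to a full or six-sided face. Hence $f_4=O(m)$.

It remains to cut each face into $O(1)$ triangles. From each corner with angle at least $\pi$, extend geodesics that trisect the angle, until they meet the boundary or an earlier cut.

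Such a geodesic cannot meet itself, since by Gauss–Bonnet a geodesic loop encloses curvature at least $\pi$. Nor can it continue forever. If it did, being simple, it would cross some very short geodesic segment repeatedly and almost perpendicularly. The arc between two consecutive crossings, together with part of that segment, would bound a disk of curvature at least $\pi/2$.

After $O(1)$ cuts, all angles are less than $\pi$, and by Gauss–Bonnet each piece has at least two corners. Split a two-sided piece by joining the midpoints of its sides, and triangulate the other pieces by diagonals. The original edges have length at most $1$. By Lemma 2.1, each new cut has length at most a constant times the perimeter of the piece it divides. So all sides have length $O(1)$. $\square$
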